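\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\HH{\mathcal{H}}
\def\MM{\mathcal{M}}
\def\DD{\mathcal{D}}
\def\CC{\mathcal{C}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title[NONEQUILIBRIUM IMPORTANCE SAMPLING WITH COLLISIONS]{QUANTITATIVE VARIANCE REDUCTION FOR THE DENSITY OF STATES\\ USING NONEQUILIBRIUM IMPORTANCE SAMPLING WITH COLLISIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The nonequilibrium estimator of Rotskoff and Vanden-Eijnden is unbiased and its variance never exceeds that of direct sampling, but this leaves the size of the gain open. Here we add random rotations of the momentum to their damped Hamiltonian dynamics, keep their formula, and bound the gain. We consider smooth potentials with bounded Hessian in dimension $d\ge7$ whose energy shells satisfy a Poincar\'e inequality and a bound on kinetic energy fluctuations, as they do for strongly convex potentials. With friction $\gamma$ and an explicit relaxation time $t_*$, the variance for every observable under the uniform density below a given energy is at most $Cd\gamma t_*$ times the direct variance. If $d\gamma t_*$ is small, a phase space volume fraction $w$ is estimated with relative variance at most $w^{-C\gamma t_*}-1$, in place of $w^{-1}-1$. For well conditioned convex potentials, one trajectory of duration $O(d\log d)$ then gives all volumes down to a fraction $e^{-O(d)}$ to a fixed relative accuracy, with high probability. The rotations cannot be omitted: we exhibit such a potential for which the original estimator has relative variance exponential in $d$, however small the friction. All results concern the exact continuous-time dynamics.
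\end{abstract}

\maketitle

\section{Introduction}

Friction drives a mechanical system to low energies while contracting phase space at a known rate. Consider a state $x=(q,p)$ with $d$ degrees of freedom and energy $\HH=\frac12|p|^2+U(q)$, evolving by
\begin{equation}\label{eq:dyn}
\dot q=p,\qquad \dot p=-\nabla U(q)-\gamma p .
\end{equation}
Rotskoff and Vanden-Eijnden~\cite{RV} showed that a Jacobian-weighted average along the trajectories of a flow is an unbiased estimator whose variance is at most that of direct sampling. Applied to~\eqref{eq:dyn}, it converts the duration of a descent into an estimate of the fraction $w$ of phase space lying below a given energy. Their inequality bounds the relative variance by $w^{-1}-1$, which is typically exponential in $d$. They also argued, by formal averaging, that the variance vanishes as $\gamma\to0$ if $U$ has a single well.

Thin et al.~\cite{NEO} have since given a discrete-time version, whose error they bound by a $\chi^2$-divergence that depends on the dynamics. Cao and Vanden-Eijnden~\cite{CV} constructed zero-variance flows on the torus, under a Morse assumption. Each such flow is tailored to one observable, and comes from a Poisson equation whose source contains the unknown average. Liu et al.~\cite{LRVH} applied the method to molecular systems. We know of no bound, for a flow that uses only $\nabla U$, showing that the exponential cost is removed on a general class of potentials.

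We prove such bounds after one change to~\eqref{eq:dyn}: at random times the direction of $p$ is redrawn and its length is kept. This move is borrowed from microcanonical Hamiltonian Monte Carlo~\cite{MCHMC}. It preserves energy and volume, so the formula of~\cite{RV} is unchanged. For $d\ge7$, under a regularity condition on the energy shells that covers smooth strongly convex potentials, the constant $1$ in the variance inequality becomes $O(d\gamma)$ for all observables at once (Theorem~\ref{thm:all}). When $d\gamma$ is small, the exponent $1$ in $w^{-1}-1$ becomes $O(\gamma)$ (Theorem~\ref{thm:dos}). Both statements are false without collisions, and so is the zero-variance limit for a general single well (Theorem~\ref{thm:fail}). For several wells we obtain the limit $\gamma\to0$, but no rate.

The proofs are in the appendices. They rest on a Poincar\'e-type inequality for the damped flow, modeled on the hypocoercive estimates of~\cite{DMS,AAMN,CLW,LW}; such estimates were used for concentration bounds in~\cite{BR}. Those works concern relaxation to an invariant density. Our dynamics has none, so the drift across energy shells must be built into the inequality.

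\section{Nonequilibrium estimators with collisions}\label{sec:est}

Throughout, $d\ge3$ and $q$ lies in $\RR^d$ or in a flat torus. The potential is smooth, $\|\nabla^2U\|\le L$, and $U\to\infty$ at infinity. Let $V(E)$ be the volume of $\{\HH<E\}$, fix $E_{\max}>\min U$, and set
\[
\Omega=\{\HH<E_{\max}\},\qquad w(E)=V(E)/V(E_{\max}),\qquad \sigma(x)=-\log w(\HH(x)).
\]
We write $\avg{\cdot}$ and $\Var_\rho$ for the mean and variance under the uniform density $\rho$ on $\Omega$.

Collisions occur at the points of a Poisson process of rate $\nu$ on the whole time axis. At each one, $p$ is multiplied by an independent Haar orthogonal matrix. Between collisions the state follows~\eqref{eq:dyn} with $\gamma>0$; we call this vector field $b$. This defines a trajectory $X(t)$, $t\in\RR$, through $X(0)=x$. We draw $x$ from $\rho$ and write $\EE$, $\PP$, $\Var$ for the joint law of $x$ and the collisions. Put $\kappa=d\gamma$, $\tau^E=\inf\{t\in\RR:\HH(X(t))<E\}$ and $\tau^-=\tau^{E_{\max}}$. The estimator of~\cite{RV} for one trajectory is
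\begin{equation}\label{eq:est}
\hat\phi=\kappa\int_{\tau^-}^\infty \phi(X(t))\,e^{-\kappa(t-\tau^-)}dt .
\end{equation}
As shown in Appendix~\ref{app:basic}, for every $\nu\ge0$,
\begin{equation}\label{eq:RV}
\EE\hat\phi=\avg\phi,\qquad \Var\hat\phi\le\Var_\rho\phi .
\end{equation}
For $\nu=0$ this is the result of~\cite{RV}. Its constant cannot be lowered in that case, since $\hat\phi=\phi$ whenever $\phi$ is a function of the entry point $X(\tau^-)$.

To say more when $\nu>0$, let $\bar u$ denote the microcanonical average of $u$, that is, its conditional mean given $\HH$ under Lebesgue measure. Define the relative fluctuation of the kinetic energy,
\[
f=|p|^2\big/\,\overline{|p|^2}-1 .
\]
Fix $0<\omega\le\sqrt L$ and $F\ge1$. We call an energy shell \emph{regular} if on it
\begin{equation}\label{eq:reg}
\omega^2\,\overline{(g-\bar g)^2}\le\overline{(p\cdot\nabla g)^2}\quad\text{for all smooth }g(q),\qquad 1+f\le F,\qquad \overline{f^2}\le F/d .
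\end{equation}
The relaxation time is
\begin{equation}
t_*=\frac{\nu^2+L}{\nu\,\omega^2}\ \ge\ \frac2\omega .
\end{equation}
If $\nabla^2U\ge\mu>0$, every shell is regular with $F=3$ and $\omega^2=(1-2/d)\mu$. For $d\ge7$ the choice $\nu=\sqrt L$ then gives $t_*\le4\sqrt L/\mu$, independently of $d$. Convexity is not required: if $\{U\le E_+\}$ contains just one critical point, a nondegenerate minimum, then all shells below $E_+$ are regular for some $\omega,F$ depending on $U$ and $E_+$. Both facts are proved in Appendix~\ref{app:reg}. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $F$.

\begin{theorem}\label{thm:all}
Let $d\ge7$ and $\nu>0$, and suppose that the shells with $\sigma\ge-1$ are regular. For all $\gamma>0$ and $\phi\in L^2(\rho)$,
\begin{equation}\label{eq:all}
\Var\hat\phi\le C\gamma t_*\Big(d\,\avg{(\phi-\bar\phi)^2}+\Var_\rho\bar\phi\Big)\le Cd\gamma t_*\Var_\rho\phi .
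\end{equation}
\end{theorem}

This is our first main result. For functions of the energy the factor is $C\gamma t_*$, with no explicit $d$. For general observables the order $d\gamma$ is attained by the harmonic potential with $\nu=1$ and $d\gamma\le1$. Appendix~\ref{app:all} contains the proof, this example, and an extension to nonuniform targets.

\section{Density of states}

For $\phi=\one_{\HH<E}$, formula~\eqref{eq:est} reduces to the unbiased estimator
\begin{equation}\label{eq:W}
W(E)=e^{-d\gamma(\tau^E-\tau^-)}
\end{equation}
of $w(E)$, the normalized integral of the density of states. Theorem~\ref{thm:all} would only lower the prefactor of $w^{-1}$ in its relative variance. Our second main result, proved in Appendix~\ref{app:dos}, lowers the exponent.

\begin{theorem}\label{thm:dos}
Let $d\ge7$, $\nu>0$, $\min U<E<E_{\max}$ and $\Lambda=-\log w(E)$. Suppose that the shells with $-1\le\sigma\le\Lambda$ are regular. Then
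\begin{equation}\label{eq:mom}
\EE\big[(W(E)/w(E))^\lambda\big]\le e^{C\lambda^2\gamma t_*\Lambda}\qquad\text{whenever}\quad 1\le|\lambda|\le\frac{c}{d\gamma t_*}.
\end{equation}
In particular, if $d\gamma t_*\le c/2$,
\begin{equation}\label{eq:relvar}
\frac{\Var W(E)}{w(E)^2}\le w(E)^{-4C\gamma t_*}-1 .
\end{equation}
Moreover, for all $\gamma>0$ and $0<\eta\le1$, with $c'>0$ depending only on $F$,
\begin{equation}\label{eq:unif}
\PP\Big(\sup_{E\le E'\le E_{\max}}\Big|\log\frac{W(E')}{w(E')}\Big|>2\eta\Big)\le2\Big\lceil\frac\Lambda\eta\Big\rceil\exp\Big(-\frac{c'\eta^2}{\gamma t_*(\Lambda+d)}\Big).
\end{equation}
\end{theorem}

Choose $\gamma$ so that the right side of~\eqref{eq:unif} equals $\alpha\in(0,1)$. With probability at least $1-\alpha$, one trajectory then gives the whole curve $w$ on $[E,E_{\max}]$ within a factor $e^{\pm2\eta}$, and the descent takes time
\begin{equation}\label{eq:time}
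\tau^E-\tau^-\le\frac{\Lambda+2}{d\gamma}\le Ct_*\,\frac{(\Lambda+2)(\Lambda+d)}{d\,\eta^2}\log\frac{2\lceil\Lambda/\eta\rceil}{\alpha}.
\end{equation}
For $\Lambda=O(d)$ and fixed $\eta,\alpha,F$ this is $O(t_*d\log d)$.

For comparison, nested sampling~\cite{Skilling} with $N$ live points and exact constrained draws uses about $N\Lambda$ draws to reach a variance $\Lambda/N$ in the logarithm of the volume. It thus uses about $\Lambda^2/\eta^2$ draws. When $\Lambda\ge d$, the number of relaxation times in~\eqref{eq:time} is smaller than this by a factor of order $d$, up to the logarithm. For annealing methods~\cite{Jar,Neal} there are nonasymptotic guarantees for a single normalizing constant~\cite{ARW,GLL,GTC}. Some of these count gradient evaluations, which we do not, and~\cite{GTC} needs no Poincar\'e inequality. Theorem~\ref{thm:dos} concerns a different estimator, which has no annealing schedule, and it controls relative moments of both signs as well as all energies simultaneously.

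\section{Variance in the small $\gamma$ limit}

The averaging argument of~\cite{RV} presumes that the energy is the only slow variable. Without collisions this can fail, with an exponentially large effect (Appendix~\ref{app:fail}).

\begin{theorem}\label{thm:fail}
There are absolute constants $\gamma_0,c_0>0$ with the following property. For every large even $d$ there are a smooth $U$ with $1\le\nabla^2U\le4$ and energies $E<E_{\max}$ with $\Lambda=O(d)$ such that, for $\nu=0$ and all $0<\gamma\le\gamma_0$,
\[
\EE\big[W(E)^2\big]\ge e^{c_0d}\,w(E)^2,\qquad \PP\big(W(E)>e^{-c_0d}w(E)\big)\le e^{-c_0d}.
\]
\end{theorem}

For the same problem with $\nu=1$ and $\gamma$ a small multiple of $1/d$, the relative variance is at most $1$ by~\eqref{eq:relvar}.

With collisions the limit can be computed on any landscape. Let $\CC$ be a connected component of $\{U<E\}$. Let $V_\CC$ be the volume of $\{q\in\CC,\ \HH<E\}$ and let $V'_\CC=\int_{q\in\CC}\delta(\HH-E)\,dx$. For $E'\ge E$ let $\CC(E')$ be the component of $\{U<E'\}$ containing $\CC$, with $V_{\CC(E')}$ and $V'_{\CC(E')}$ taken at level $E'$.

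\begin{proposition}\label{prop:tree}
For $d\ge3$, fixed $\nu>0$ and $\min U<E<E_{\max}$, without assuming~\eqref{eq:reg},
\begin{equation}\label{eq:tree}
\lim_{\gamma\to0}\EE\big[W(E)^2\big]=\sum_\CC\frac{V_\CC}{V(E_{\max})}\,e^{-\Lambda_\CC},\qquad
\Lambda_\CC=\int_E^{E_{\max}}\frac{V'_{\CC(E')}}{V_{\CC(E')}}\,dE' .
\end{equation}
\end{proposition}

This is an explicit counterpart of the disconnectivity graph formula in~\cite{RV}. It is a result of classical type: regularizing such limits by energy-preserving noise is standard~\cite{Freidlin}, and our proof in Appendix~\ref{app:tree} follows Kasuga's approach to adiabatic invariance~\cite{Kasuga}.

If at each level all components have the same $V_\CC$ and $V_\CC'$, then $\Lambda_\CC=\Lambda$ and the limiting variance is zero. An example is the mean-field Ising model of~\cite{RV}, $U=-\frac1{2d}(\sum_i\cos q_i)^2$ on the torus. Its nonempty sublevel sets are the whole torus or the union of two sets $\{\pm\sum_i\cos q_i>r\}$ with $r\ge0$. These two are exchanged by shifting all angles by $\pi$, and the first is star-shaped in $[-\pi,\pi]^d$, hence connected.

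\section{Bayes factors}

The bound~\eqref{eq:relvar} passes to partition functions. Assume the hypotheses of Theorem~\ref{thm:all}, and take $\gamma$ small enough that~\eqref{eq:relvar} applies with $a=4C\gamma t_*\le1$. Normalize $U\ge0$ and let $\phi=e^{-\beta\HH}$ with $\beta>0$. Setting $W=w=1$ above $E_{\max}$, we have $\hat\phi=\int_0^\infty W(E)\beta e^{-\beta E}dE$. The inequalities of Minkowski and Jensen give
\begin{equation}
\EE\hat\phi^2\le\Big(\int_0^\infty w(E)^{1-a/2}\beta e^{-\beta E}dE\Big)^2\le\avg\phi^{2-a}.
\end{equation}
The relative variance is thus at most $\avg\phi^{-a}-1$. Take $\beta=1$ and let $e^{-U}$ be a fixed multiple of prior times likelihood. Then $(2\pi)^{-d/2}V(E_{\max})\avg\phi$ is that multiple of the evidence, less the contribution of the states above $E_{\max}$. The value of $1/\gamma$ that suffices for bounded relative variance is of order $t_*(d+\log(1/\avg\phi))$.

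\section{Conclusions}

Energy-preserving collisions turn the variance comparison of~\cite{RV} into a quantitative one. For $d\ge7$ and regular shells, they reduce the variance of every observable once $d\gamma t_*$ is small, and they give exponentially small volumes at a cost polynomial in $\log(1/w)$. As in~\cite{RV}, we take as given a uniform point of $\Omega$ and, for absolute volumes, the value $V(E_{\max})$. We have not analyzed time discretization, and we do not claim that the dependence of $t_*$ on $L/\omega^2$ is optimal. Rates for $d\le6$ and for disconnected shells remain open.

\appendix

\section{Derivation of \eqref{eq:RV}, and notation}\label{app:basic}

We apply the change of variables of~\cite{RV} on a larger space. Let $\xi$ be the marked Poisson process, and let $\Theta_t(x,\xi)$ consist of $X(t)$ and of $\xi$ shifted by $t$. This is a flow. For fixed $\xi$ the map $x\mapsto X(t)$ has Jacobian $e^{-\kappa t}$, so for $G\ge0$
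\begin{equation}\label{eq:jac}
\int G\circ\Theta_t\,dx\,\PP(d\xi)=e^{\kappa t}\int G\,dx\,\PP(d\xi).
\end{equation}
In particular $\PP(\tau^-<-t)=e^{-\kappa t}$ for $t\ge0$, so $\tau^-$ is finite. Also, almost surely $p(t)\ne0$ for almost all $t$, so the energy decreases strictly.

We let $\phi$ in~\eqref{eq:est} depend on $\xi$ as well, reading $\phi\circ\Theta_t$ for $\phi(X(t))$. Let $I\ge0$ be $\Theta$-invariant and $\phi\ge0$. Since $\tau^-\circ\Theta_t=\tau^--t$ and $\Omega=\{\tau^-<0\}$,
\[
\one_\Omega\, I\hat\phi=\int_\RR\big[\one_{\tau^-<-t}\,\one_{\tau^-<0}\,\kappa e^{\kappa\tau^-}I\phi\big]\circ\Theta_t\,dt .
\]
Integrate using~\eqref{eq:jac} and $\int_{-\infty}^{-\tau^-}\kappa e^{\kappa(t+\tau^-)}dt=1$. This gives
\begin{equation}\label{eq:proj}
\EE[I\hat\phi]=\EE[I\phi],
\end{equation}
which extends to signed functions by linearity. Taking $I=1$ and using $\hat\phi^2\le\widehat{\phi^2}$ proves~\eqref{eq:RV}.

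Put $k=d/2$, $K=\frac12|p|^2$ and $\eps=\kappa t_*$; note that $\kappa/\omega\le\eps$. We have $V(E)\propto\int(E-U)_+^kdq$, so $V$ is $C^1$. On the shell of energy $E$, the position has density proportional to $K^{k-1}=(E-U)_+^{k-1}$ and the direction of $p$ is uniform. Hence $\overline{|p|^2}=dV/V'$ and
\begin{equation}\label{eq:sigma}
b\cdot\nabla\sigma=\kappa(1+f),\qquad \bar f=0 .
\end{equation}
We regard shell averages as functions of the value $s$ of $\sigma$. On the whole phase space we use the inner product
\[
(u,v)=V(E_{\max})^{-1}\int uv\,dx=\int_\RR e^{-s}\,\overline{uv}(s)\,ds
\]
and its norm $\|\cdot\|$. Let $\Pi$ average over the direction of $p$, and let $u^\perp=u-\Pi u$. Call $u$ isotropic if $u^\perp=0$. Define the skew-symmetric operators
\[
A=p\cdot\nabla_q-\nabla U\cdot\nabla_p,\qquad D=p\cdot\nabla_p+k,\qquad B=A-\gamma D=b\cdot\nabla-\kappa/2 .
\]
The flow of $b$ is complete and preserves $C_c^\infty$, so $B$ is skew-adjoint on $\{u\in L^2:Bu\in L^2\}$. The transition semigroup of $X$ on $L^2$ has generator $B+\kappa/2-\nu(1-\Pi)$ and norm at most $e^{\kappa t/2}$.

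\section{Verification of \eqref{eq:reg}}\label{app:reg}

Let $\nabla^2U\ge\mu>0$. We use two results of~\cite{BL}. A density proportional to $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi>0$, satisfies $\Var g\le\EE[\nabla g\cdot(\nabla^2\Phi)^{-1}\nabla g]$. Also, marginals of log-concave functions are log-concave (Pr\'ekopa's theorem).

For $\Phi=-(k-1)\log(E-U)$ we have $\nabla^2\Phi\ge(k-1)\mu/K$. Since $\overline{(p\cdot\nabla g)^2}=\overline{K|\nabla g|^2}/k$, the Poincar\'e inequality holds with $\omega^2=(1-1/k)\mu$. If $q_*$ is the minimizer, integration by parts and convexity give
\[
2\bar K=\overline{(q-q_*)\cdot\nabla U}\ge E-\min U-\bar K ,
\]
so $K\le E-\min U\le3\bar K$. Finally let $Z_j(E)=\int(E-U)_+^jdq$. Log-concavity of $Z_{k+1}$ says that $kZ_{k+1}Z_{k-1}\le(k+1)Z_k^2$, which is $\overline{f^2}\le2/d$. Thus $F=3$ works.

Now suppose that the only critical point in $\{U\le E_+\}$ is a nondegenerate minimum. The Morse lemma, extended along a gradient-like flow, gives a diffeomorphism $y(q)$ of this set onto a closed ball with $U=\min U+\frac12|y|^2$. In these coordinates the shell densities and the norms of gradients are within fixed factors of those for the harmonic potential, uniformly in $E\le E_+$. The Poincar\'e inequality and the bound on $K/\bar K$ therefore carry over with other constants. The latter also bounds $\overline{f^2}$.

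\section{A Poincar\'e inequality for the damped flow}

\begin{lemma}\label{lem:key}
Let $d\ge7$ and $\gamma\le\sqrt L$. Suppose that $u,Bu\in L^2$, and that $u$ vanishes outside $\{\sigma\in J\}$ for an interval $J$ of regular shells. Then, with an absolute constant $C$,
\begin{equation}\label{eq:key}
\omega^2\|u-\bar u\|^2\le C\big(L\|u^\perp\|^2+\|Bu\|^2+d\gamma^2\|u\|^2\big).
\end{equation}
\end{lemma}

The condition on $\gamma$ holds whenever $\eps\le1$. All constants in this appendix are absolute.

\begin{proof}
Let $\MM\psi=-\Pi B^2\psi$. Steps 1 and 2 show that for isotropic $\psi\in C_c^\infty$,
\begin{equation}\label{eq:boch}
\|(B^2\psi)^\perp\|\le C(\|\MM\psi\|+R),\qquad R=\sqrt L\,\big(\|B\psi\|+\gamma\sqrt d\,\|\psi\|\big).
\end{equation}
Put $A'=[D,A]=p\cdot\nabla_q+\nabla U\cdot\nabla_p$, so that $[D,A']=A$. Let $a=AD\psi$ and $a'=A'\psi$. The functions $A\psi,a,a'$ are odd in $p$, and $D$ preserves isotropy. Therefore $\|B\psi\|^2=\|A\psi\|^2+\gamma^2\|D\psi\|^2$ and
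\begin{equation}\label{eq:split}
-\MM\psi=\Pi A^2\psi+\gamma^2D^2\psi,\qquad (B^2\psi)^\perp=(A^2\psi)^\perp-\gamma(2a+a').
\end{equation}

\emph{Step 1: the Hamiltonian part.} By Whitney's theorem on even functions, $\psi=\Psi(q,\HH)$ with $\Psi$ smooth. Fix a shell, and let derivatives of $\Psi$ act on its first argument. Then $A\psi=p\cdot\nabla\Psi$, $A^2\psi=p\cdot\nabla^2\Psi\,p-\nabla U\cdot\nabla\Psi$, and with $K=E-U$,
\[
\Pi A^2\psi=\frac Kk\Delta\Psi+\nabla K\cdot\nabla\Psi=\frac1kK^{1-k}\,\nabla\cdot(K^k\nabla\Psi).
\]
We integrate by parts over $\{K>0\}$; there are no boundary terms because $K_+^k$ is $C^1$. This gives a Bochner identity of the kind used in~\cite{Nguyen}:
\begin{align*}
\int K^{k-1}(\Pi A^2\psi)^2dq
&=-\frac1k\int K^k\nabla\Psi\cdot\Big[\frac{\Delta\Psi}{k}\nabla K+\frac Kk\nabla\Delta\Psi+\nabla^2\Psi\nabla K-\nabla^2U\nabla\Psi\Big]dq\\
&=\int\frac{K^{k+1}}{k(k+1)}\Big(|\nabla^2\Psi|^2+\frac{(\Delta\Psi)^2}k\Big)dq+\int\frac{K^k}k\nabla\Psi\cdot\nabla^2U\nabla\Psi\,dq ,
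\end{align*}
where $|\cdot|$ is the Hilbert--Schmidt norm. For the second line, write $K^k\nabla K=\nabla K^{k+1}/(k+1)$ in the first and third terms and integrate by parts again. The third derivatives cancel because $\frac1{k(k+1)}-\frac1k+\frac1{k+1}=0$.

For a symmetric matrix $M$, the variance of $p\cdot Mp$ on the sphere $|p|^2=2K$ is at most $2K^2|M|^2/(k(k+1))$. Integrating over shells, we obtain
\begin{equation}\label{eq:step1}
\|(A^2\psi)^\perp\|^2\le2\|\Pi A^2\psi\|^2+2L\|A\psi\|^2 .
\end{equation}

\emph{Step 2: the friction.} We have $AD^2=DAD-DA'+A$ and $DA\psi=a+a'$. Skew-symmetry then gives
\[
(A^2\psi,D^2\psi)=-(A\psi,AD^2\psi)=(a+a',a-a')-\|A\psi\|^2 .
\]
By~\eqref{eq:split},
\begin{equation}\label{eq:cross}
\|\MM\psi\|^2\ge\|\Pi A^2\psi\|^2+2\gamma^2\big(\|a\|^2-\|a'\|^2-\|A\psi\|^2\big).
\end{equation}
To control $a'$, let $\varphi=p\cdot\nabla_p\psi=D\psi-k\psi$ and $\zeta=\nabla U\cdot p/|p|^2$. Isotropy gives $a'=A\psi+2\zeta\varphi$, and direct differentiation gives
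\[
\Pi A\zeta=\Delta U/d-(d-2)\,\Pi(\zeta^2).
\]
Since $\varphi=O(|p|^2)$, the function $\zeta\varphi^2$ is $C^1$, and $\int A(\zeta\varphi^2)dx=0$. Hence $(d-2)\|\zeta\varphi\|^2\le L\|\varphi\|^2+2\|\zeta\varphi\|\|A\varphi\|$, which yields the Hardy inequality
\[
\|\zeta\varphi\|\le\frac2{d-2}\|A\varphi\|+\sqrt{\frac L{d-2}}\,\|\varphi\| .
\]
Now $A\varphi=a-kA\psi$, $\gamma\le\sqrt L$, and $4/(d-2)\le4/5$; this last bound is the reason for $d\ge7$. It follows that $\gamma\|a'\|\le\frac45\gamma\|a\|+CR$, and so $\gamma^2\|a'\|^2\le\frac45\gamma^2\|a\|^2+CR^2$. Inserting this in~\eqref{eq:cross},
\[
\|\Pi A^2\psi\|^2+\tfrac25\gamma^2\|a\|^2\le\|\MM\psi\|^2+CR^2 .
\]
With~\eqref{eq:split} and~\eqref{eq:step1}, this proves~\eqref{eq:boch}. Regularity of the shells also gives
\begin{equation}\label{eq:poin}
\omega\|\one_{\sigma\in J}(\psi-\bar\psi)\|\le\|A\psi\|\le\|B\psi\| .
\end{equation}

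\emph{Step 3: a test function.} Apply the Lax--Milgram theorem in the space of isotropic $\psi$ with $\psi,B\psi\in L^2$. It provides a distributional solution of
\[
\omega^2\psi+\MM\psi=\Pi u,\qquad \|\psi\|\le\omega^{-2}\|u\| .
\]
We claim that there are isotropic $\psi_n\in C_c^\infty$ such that $\psi_n,B\psi_n,\MM\psi_n$ converge in $L^2$ to $\psi,B\psi,\MM\psi$.

First multiply $\psi$ by smooth cutoffs $\chi_n=\chi(|x|/n)$, with $|p|$ in place of $|x|$ on the torus. As $b$ is Lipschitz, $b\cdot\nabla\chi_n$ and $(b\cdot\nabla)^2\chi_n$ are uniformly bounded, and they tend to zero pointwise. So we may assume that $\psi$ has compact support.

Next let $J_h$ be convolution with a radial mollifier $j_h$ of width $h$. It commutes with $\Pi$. The commutators $[B,J_h]$ and $[B,[B,J_h]]$ have kernels
\[
\big(b(x)\cdot\nabla_x+b(x')\cdot\nabla_{x'}-\kappa\big)^m j_h(x-x'),\qquad m=1,2.
\]
In these kernels each derivative of $j_h$ comes with a factor $O(|x-x'|)$. They are therefore $O(h^{-2d})\one_{|x-x'|\le h}$ on compact sets. By Schur's test, both commutators are uniformly bounded on $L^2$ functions with a fixed compact support. They tend to zero on smooth functions, hence strongly. The claim follows from $BJ_h=J_hB+[B,J_h]$ and
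\[
B^2J_h=J_hB^2+2[B,J_h]B+[B,[B,J_h]].
\]
Consequently $B^2\psi\in L^2$, and \eqref{eq:boch} and~\eqref{eq:poin} hold for $\psi$.

\emph{Step 4: duality.} Let $N^2=(u,\MM\psi)=\|\MM\psi\|^2+\omega^2\|B\psi\|^2$. In the equation for $\psi$, subtract shell averages and restrict to $\{\sigma\in J\}$. By~\eqref{eq:poin},
\[
\|\Pi u-\bar u\|\le\omega\|B\psi\|+\|\MM\psi\|\le2N .
\]
On the other hand, by~\eqref{eq:boch} and $\omega^2\le L$,
\[
N^2=(Bu,B\psi)+\big(u^\perp,(B^2\psi)^\perp\big)\le\frac{\|Bu\|}\omega N+C\frac{\sqrt L}\omega\|u^\perp\|\Big(N+\frac{\gamma\sqrt d}\omega\|u\|\Big).
\]
By Young's inequality, $\omega^2N^2$ is bounded by the right side of~\eqref{eq:key}. Since $\|u-\bar u\|^2=\|u^\perp\|^2+\|\Pi u-\bar u\|^2$, the lemma follows.
\end{proof}

\section{Derivation of the bound \eqref{eq:all} for general observables}\label{app:all}

By~\eqref{eq:RV} and density we may assume that $\phi$ is bounded and $\avg\phi=0$.

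\emph{Removing the shell average.} For $s\ge0$ let $m(s)=\int_s^\infty e^{s-r}\bar\phi(r)dr$. This function is bounded and Lipschitz, with $m-m'=\bar\phi$ and $m(0)=0$. Expanding $(m-m')^2$ and integrating by parts gives $\int_0^\infty e^{-s}m'^2ds=\Var_\rho\bar\phi$. By~\eqref{eq:sigma}, along a trajectory,
\[
-\frac d{dt}\Big[e^{-\kappa(t-\tau^-)}m(\sigma)\Big]=\kappa e^{-\kappa(t-\tau^-)}\big(\bar\phi-fm'(\sigma)\big).
\]
So the estimator of $\bar\phi-fm'(\sigma)$ equals $m(0)=0$. Thus $\hat\phi=\hat\chi$, where $\chi=\one_\Omega(\phi-\bar\phi+fm'(\sigma))$ satisfies
\[
\bar\chi=0,\qquad \|\chi\|^2\le2\avg{(\phi-\bar\phi)^2}+\frac{2F}d\Var_\rho\bar\phi .
\]
It remains to prove $\EE\hat\chi^2\le C\eps\|\chi\|^2$. For $\eps>1$ this follows from~\eqref{eq:RV}, so let $\eps\le1$.

\emph{The resolvent estimate.} Let $\mathsf h=\kappa\int_0^\infty e^{-\kappa t}\chi(X(t))dt$, and let $h(x)$ be its mean over the collisions. Then $\hat\chi=\mathsf h\circ\Theta_{\tau^-}$, and $\dot{\mathsf h}=\kappa(\mathsf h-\chi)$ along $\Theta$. Integrating the derivative of $e^{-\kappa(t-\tau^-)}\mathsf h^2$ shows that $\hat\chi^2$ is the estimator of $2\chi\mathsf h-\mathsf h^2$. By~\eqref{eq:proj},
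\[
\EE\hat\chi^2\le2(\chi,h).
\]
The function $h$ lies in $L^2$ and solves $\frac\kappa2h-Bh+\nu h^\perp=\kappa\chi$. Pairing with $h$ gives $\|h\|\le2\|\chi\|$ and $\nu\|h^\perp\|^2\le\kappa(\chi,h)$.

Let $u=\theta(\sigma)h$, where $\theta$ rises linearly from $0$ at $-1$ to $1$ at $0$ and is constant elsewhere. Since $Bu=\theta Bh+\kappa(1+f)\theta'h$, we have $\|Bu\|\le\nu\|h^\perp\|+C\kappa\|\chi\|$. As $\bar\chi=0$, Lemma~\ref{lem:key} gives
\[
(\chi,h)^2=(\chi,u-\bar u)^2\le C\|\chi\|^2\big(\eps(\chi,h)+\eps^2\|\chi\|^2\big).
\]
Hence $(\chi,h)\le C\eps\|\chi\|^2$, which proves Theorem~\ref{thm:all}.\qed

\emph{Sharpness.} Take $U=\frac12|q|^2$ and $\phi=q_1p_2-q_2p_1$, and define $\mathsf h,h$ with $\chi=\one_\Omega\phi$. The generator multiplies $\phi$ by $-(\gamma+\nu)$, so $h=\kappa\phi/(\kappa+\gamma+\nu)$ on $\Omega$. Differentiating $e^{-2\kappa(t-\tau^-)}\mathsf h^2$ shows that $\hat\phi^2$ is also the estimator of $2e^{\kappa\tau^-}\phi\mathsf h$. Past and future collisions are independent, so
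\[
\Var\hat\phi=\frac{2\kappa}{\kappa+\gamma+\nu}\,\EE\big[e^{\kappa\tau^-}\phi^2\big].
\]
Here $e^{\kappa\tau^-}$ is uniform on $(0,1)$, and $\avg{\phi^4}\le C\avg{\phi^2}^2$ on the ball $\Omega$. By Cauchy--Schwarz, $\EE[\phi^2;e^{\kappa\tau^-}<c]\le\frac12\avg{\phi^2}$ for a small absolute $c$. For $\nu=1$ this yields $\Var\hat\phi\ge c\min(1,d\gamma)\Var_\rho\phi$.

\emph{Other targets.} Let the target be $\varrho\rho$, with $\varrho\ge0$, $\avg\varrho=1$ and $\avg{\varrho^2}<\infty$. The estimator of~\cite{RV} is then $\widehat{\phi\varrho}/\hat\varrho$, with $x$ drawn from $\varrho\rho$. By~\eqref{eq:proj}, invariant quantities are now averaged with the weight $\hat\varrho$, so it is unbiased. Suppose that $\phi_0=\phi-\avg{\phi\varrho}$ satisfies $|\phi_0|\le1$. Under the hypotheses of Theorem~\ref{thm:all}, the variance is
\[
\EE\big[\widehat{\phi_0\varrho}^{\,2}/\hat\varrho\,;\ \hat\varrho>0\big]\le2\Var\widehat{\phi_0\varrho}+\tfrac12\PP(\hat\varrho<\tfrac12)\le2\Var\widehat{\phi_0\varrho}+2\Var\hat\varrho\le Cd\gamma t_*\avg{\varrho^2}.
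\]

\section{Derivation of the bounds \eqref{eq:mom} and \eqref{eq:unif} for the density of states}\label{app:dos}

By~\eqref{eq:sigma},
\begin{equation}\label{eq:logW}
\log\frac{W(E)}{w(E)}=\kappa\int_{\tau^-}^{\tau^E}f(X(t))\,dt ,
\end{equation}
both sides being $-\infty$ if $\tau^E=\infty$. We first treat a bounded version of this integral. Let $g$ vanish outside $\{0<\sigma<\Lambda\}$ and satisfy
\begin{equation}\label{eq:g}
\bar g=0,\qquad |g|\le C,\qquad \overline{g^2}\le C/d,\qquad |g|\le n(1+f)\ \text{ for some }n<\infty .
\end{equation}
Put $S=\kappa\int_0^\infty g(X(t))dt$ and $S_\infty=\kappa\int_\RR g(X(t))dt$. By~\eqref{eq:sigma}, both are at most $n\Lambda$ in absolute value. Let
\[
\beta=|\lambda|\eps,\qquad \delta_0=\lambda^2\eps/d=\lambda^2\gamma t_* .
\]
We show that $\EE e^{\lambda S_\infty}\le e^{C\delta_0\Lambda}$ if $|\lambda|\ge1$ and $\beta\le c\le1$, with constants independent of $n$.

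\emph{Step 1: the equation.} For any $x$ let $T=\max(\tau^-,0)$, the time spent outside $\Omega$ after time $0$. Define
\[
v(x)=\EE\big[(e^{\lambda S}-1)e^{-\kappa T/2}\,\big|\,X(0)=x\big].
\]
This function is bounded and vanishes where $\sigma\ge\Lambda$. It is the difference of two Feynman--Kac expectations, the second of which equals $1$ on $\Omega$. Conditioning on the first collision shows that, along the flow lines of $b$ and hence in distributions,
\begin{equation}\label{eq:v}
b\cdot\nabla v=\nu v^\perp+\tfrac\kappa2\one_{\sigma<0}\,v-\lambda\kappa g(1+v).
\end{equation}
Let $0\le\delta\le|\lambda|d^{-1/2}$, to be chosen below. Put $z=e^{(1/2+\delta)\max(\sigma,0)}v$. Then
\begin{equation}\label{eq:z}
Bz=\nu z^\perp+\kappa\delta(1+f)\one_\Omega z-\kappa Gz-\kappa r,
\end{equation}
where $G=(\lambda g-f/2)\one_{0<\sigma<\Lambda}$ and $r=\lambda g\,e^{(1/2+\delta)\sigma}$. Both have zero shell averages, and
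\[
|G|\le C|\lambda|,\qquad \overline{G^2}\le C\lambda^2/d,\qquad P:=\eps\|r\|^2\le C\delta_0\Lambda e^{2\delta\Lambda}.
\]

\emph{Step 2: the energy identity.} Let $y(s)=e^{-s}\,\overline{(1+f)z^2}(s)\ge0$. For $\theta\in C_c^1(\RR)$, skew-symmetry and~\eqref{eq:sigma} give $2(\theta(\sigma)z,Bz)=-\kappa\int\theta'y\,ds$. So $y$ has a locally absolutely continuous version, with $\frac\kappa2y'=e^{-s}\,\overline{zBz}$ and $y(\Lambda)=0$.

Write $y_0=y(0)$. Where $\sigma<0$ we have $Bz=\nu z^\perp$. Hence $y\le y_0$ for $s<0$, and $\frac\nu\kappa\|\one_{\sigma<0}z^\perp\|^2\le y_0/2$. Integrating $y'$ over $(0,\Lambda)$ and using this bound, we find
\begin{equation}\label{eq:energy}
\tfrac14y_0+\tfrac12\mathcal E+\delta Y\le(Gz,z)+(r,z),\qquad \mathcal E=\frac\nu\kappa\|z^\perp\|^2,\quad Y=\int_0^\Lambda y\,ds .
\end{equation}
All these quantities are finite.

\emph{Step 3: closing the estimate.} Let $u=\theta(\sigma)z$, where $\theta$ now rises linearly from $0$ at $-\eps$ to $1$ at $0$ and is constant elsewhere. Set
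\[
\DD=\|u-\bar u\|^2,\qquad \Gamma=|\lambda|\big(d^{-1/2}\|u\|+\DD^{1/2}\big),\qquad \Sigma=y_0+\mathcal E+\delta_0Y+P .
\]
Write $u=\bar u+(u-\bar u)$ and use $\bar G=\bar r=0$. This gives
\begin{equation}\label{eq:rhs}
\|Gu\|\le C\Gamma,\qquad (Gz,z)+(r,z)\le C(\Gamma+\|r\|)\,\DD^{1/2}.
\end{equation}
On each regular shell, $\bar u^2=\overline{(1+f)\bar u^2}\le2\overline{(1+f)u^2}+2F\,\overline{(u-\bar u)^2}$. Therefore $\|u\|^2\le C(Y+\eps y_0+\DD)$, and
\begin{equation}\label{eq:Gamma}
\eps\Gamma^2\le C\big(\delta_0Y+\beta^2(y_0+\DD/\eps)\big).
\end{equation}
Next, $Bu=\theta Bz+\kappa(1+f)\theta'z$, and $\|(1+f)\theta'z\|^2\le Fy_0/\eps$. With~\eqref{eq:z} and the restriction on $\delta$,
\[
\|Bu\|+\gamma\sqrt d\,\|u\|\le\nu\|z^\perp\|+C\kappa\big(\Gamma+\|r\|+\sqrt{y_0/\eps}\big).
\]
Lemma~\ref{lem:key} now gives $\DD/\eps\le C(\mathcal E+\eps\Gamma^2+P+y_0)$. For small $\beta$, we insert~\eqref{eq:Gamma} and absorb the term in $\DD$ to get
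\[
\DD\le C\eps\Sigma,\qquad \eps\Gamma^2\le C(\delta_0Y+\beta^2\Sigma).
\]
By~\eqref{eq:rhs}, again for small $\beta$, the right side of~\eqref{eq:energy} is at most
\[
C(\delta_0Y+P+\beta^2\Sigma)^{1/2}\Sigma^{1/2}\le\tfrac18\Sigma+C_1(\delta_0Y+P).
\]
The constant $C_1$ depends only on $F$, and not on $\delta$. Choose $\delta=(C_1+1)\delta_0$, which is admissible once $\beta\le1/(C_1+1)$. Then~\eqref{eq:energy} gives $\frac14(\Sigma-P)\le\frac18\Sigma+C_1P$. Hence $\Sigma\le CP$ and
\begin{equation}\label{eq:Dfinal}
\int_0^\Lambda\overline{(v-\bar v)^2}\,ds\le\DD\le C\eps\,\delta_0\Lambda e^{2\delta\Lambda}.
\end{equation}

\emph{Step 4: the moment.} Let $j(s)=\overline{(1+f)v}(s)$. Testing~\eqref{eq:v} against $e^\sigma\theta(\sigma)$, with $\theta\in C_c^1(0,\infty)$, gives
\[
-j'=\overline{(\lambda g-f)v}=\overline{(\lambda g-f)(v-\bar v)}\qquad(s>0).
\]
Take the continuous version of $j$. Since $j(\Lambda)=0$, Cauchy--Schwarz and~\eqref{eq:Dfinal} give $j(0+)\le C\delta_0\Lambda e^{\delta\Lambda}$.

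Apply~\eqref{eq:proj} with $I=e^{\lambda S_\infty}-1$ and $\phi_\ell=\ell^{-1}(1+f)\one_{0<\sigma<\ell}$. By~\eqref{eq:sigma}, $\hat\phi_\ell$ is the mean of $W$ over the levels $0<s<\ell$, so it tends boundedly to $1$ as $\ell\to0$. On the support of $\phi_\ell$ we have $|S_\infty-S|\le n\ell$. Thus $\EE I=\lim_{\ell\to0}\ell^{-1}\int_0^\ell e^{-s}j\,ds=j(0+)$, and
\[
\EE e^{\lambda S_\infty}\le1+C\delta_0\Lambda e^{\delta\Lambda}\le e^{(C+C_1+1)\delta_0\Lambda}.
\]

\emph{Step 5: removing the truncation.} Let $f_n=f\one_{1+f\ge1/n}$ and $g_n=\big(f_n-\bar f_n(1+f)\big)\one_{0<\sigma<\Lambda}$. We have $|f_n|\le|f|$ and $0\le\bar f_n\le\min(1,\sqrt{F/d})$. So $g_n$ satisfies~\eqref{eq:g}, with $n+1$ in place of $n$. Moreover $\int_0^\Lambda\bar f_n\,ds\to0$, and $f_n$ decreases to $f$ where $p\ne0$. The upper bound $f_n\le1+f$ is integrable on $(\tau^-,\tau^E)$. Hence the corresponding $S_\infty$ converge almost surely to~\eqref{eq:logW}. Fatou's lemma gives~\eqref{eq:mom}, and $\lambda=2$ gives~\eqref{eq:relvar}.

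\emph{Step 6: all energies at once.} With the constants of~\eqref{eq:mom}, let $c_1=\min(c,1/(2C))$ and $\lambda=c_1\eta/(\gamma t_*(\Lambda+d))$, so that $\lambda\eps\le c$. For each $E'\in[E,E_{\max}]$,
\[
\PP\big(|\log(W(E')/w(E'))|>\eta\big)\le2e^{-\lambda\eta/2}.
\]
For $\lambda\ge1$ this is Markov's inequality with~\eqref{eq:mom} at $\pm\lambda$. For $\lambda<1$ the right side exceeds $1$. Take a union bound over the levels $s=\min(i\eta,\Lambda)$, $1\le i\le\lceil\Lambda/\eta\rceil$. There is no error at $s=0$. Since $W$ is monotone, the error between two consecutive levels exceeds the larger of the errors at these levels by at most $\eta$. This proves~\eqref{eq:unif} and completes the proof of Theorem~\ref{thm:dos}.\qed

\section{Failure of the estimator without collisions}\label{app:fail}

Let $U_1$ be smooth and even, with $U_1(0)=0$ and $1\le U_1''\le4$. Take $U_1''=1$ near $0$ and $U_1''=4$ outside a compact set. For $d=2n$ let
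\[
U(q)=\sum_{i\le n}U_1(q_i)+\sum_{i>n}\tfrac12q_i^2 .
\]
When $\nu=0$ the oscillators evolve independently.

\emph{An almost conserved quantity.} For one oscillator let $\mathcal I(e)$ be the area enclosed by the level curve of energy $e$, so that $\pi e\le\mathcal I(e)\le2\pi e$. The period $\mathcal I'(e)$ is continuous, positive, and has finite positive limits at $0$ and $\infty$. It is therefore uniformly continuous in $\log e$.

By Gronwall's inequality, the damped and undamped solutions differ by $O(\gamma\sqrt e)$ during one period. The energy lost is thus $\gamma\int p^2dt=\gamma\mathcal I(e)(1+O(\gamma))$. So $\log\mathcal I$ drops by $\gamma\mathcal I'(e)(1+o(1))$ in that period, uniformly in $e>0$ as $\gamma\to0$. Summing over periods, each oscillator satisfies
\[
\big|\log(\mathcal I_i(t)/\mathcal I_i(0))+\gamma t\big|\le o(1)(1+\gamma t),\qquad t\ge0,
\]
uniformly over nonzero initial states.

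Take $E=ne_0$ and $E_{\max}=ne_1$, with constants $e_0<e_1$ chosen below. Since $\pi\HH\le\sum_i\mathcal I_i\le2\pi\HH$, the descent from $E_{\max}$ to $E/2$ takes time $O(1/\gamma)$, uniformly in $d$. So there is $\gamma_0$, independent of $d$, such that for $\gamma\le\gamma_0$ the ratio
\[
Q=\sum_{i\le n}\mathcal I_i\Big/\sum_{i>n}\mathcal I_i
\]
changes by a factor of at most $1.05$ during this descent.

\emph{Its equilibrium values.} Under the Gibbs law, the mean area of the anharmonic oscillator divided by that of the harmonic one tends to $1$ at low temperature and to $1/2$ at high temperature. Choose a low temperature where it exceeds $0.9$ and a higher one where it is below $0.6$. Let $e_0<e_1$ be the corresponding mean energies of a pair of oscillators, one of each kind.

By the central limit theorem, the Gibbs law at the $j$th temperature gives $\{ne_j-\sqrt n<\HH<ne_j\}$ a probability bounded below. It follows that the uniform law on $\{\HH<ne_j\}$ has density at most $e^{O(\sqrt n)}$ with respect to this product law. Chernoff bounds then give $c_2>0$ such that, for large $d$, each of the following fails with probability at most $e^{-c_2d}$:
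\begin{itemize}
\item a uniform point of $\{\HH<E\}$ has $\HH>E/2$ and $Q>0.8$;
\item a uniform point of $\Omega$ has $\HH>E/2$ and $Q<0.7$.
\end{itemize}

Let $\mathcal A$ be the invariant event $\{Q(X(\tau^-))>0.75\}$. The second statement gives $\PP(\mathcal A)\le e^{-c_2d}$. The first, with~\eqref{eq:proj}, gives $\EE[W\one_{\mathcal A^c}]\le e^{-c_2d}w$. Hence $\EE[W\one_{\mathcal A}]\ge w/2$, and Cauchy--Schwarz yields $\EE W^2\ge\frac14e^{c_2d}w^2$. Markov's inequality on $\mathcal A^c$ yields $\PP(W>e^{-c_2d/2}w)\le2e^{-c_2d/2}$. Finally, $\frac12|q|^2\le U\le2|q|^2$ implies $\Lambda\le d\log(2e_1/e_0)$. This proves Theorem~\ref{thm:fail} with $c_0=c_2/3$.\qed

\section{Derivation of expression \eqref{eq:tree} for several wells}\label{app:tree}

Let $\mathcal P$ be the conditional mean given the energy $E'$ and the component $\CC'$ of $\{U<E'\}$ containing $q$. Then $\mathcal P|p|^2=dV_{\CC'}/V'_{\CC'}$. The function
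\[
g=\big(|p|^2/\mathcal P|p|^2-1\big)\one_{E<\HH<E_{\max}}
\]
is integrable and satisfies $\mathcal Pg=0$.

Suppose that $\HH(x)<E$ and $q\in\CC$. At an earlier time with energy $E'>E$ and $p\ne0$, the position lies in $\CC(E')$, because the subsequent path stays in $\{U<E'\}$. Changing variables from time to energy gives
\[
\log W(E)+\Lambda_\CC=S_\gamma:=\kappa\int_{-\infty}^0g(X(t))\,dt .
\]
By~\eqref{eq:proj}, $\EE W^2=\EE[W\one_{\HH(x)<E}]$. Since $W\le1$, it suffices to show that $S_\gamma\to0$ in $L^1(dx\,\PP(d\xi))$.

Let $M_{\gamma,T}=T^{-1}\int_{-T}^0g(X(t))dt$. Cutting the past into blocks of length $T$ and using~\eqref{eq:jac},
\[
\|S_\gamma\|_{L^1}\le\frac{\kappa T}{1-e^{-\kappa T}}\,\|M_{\gamma,T}\|_{L^1}.
\]
For fixed $T$, $M_{\gamma,T}\to M_{0,T}$ in $L^1$ as $\gamma\to0$. For $g\in C_c$ this follows from dominated convergence, and it extends to $g\in L^1$ because $g\mapsto M_{\gamma,T}$ is a contraction. Thus $\limsup_{\gamma\to0}\|S_\gamma\|_{L^1}\le\|M_{0,T}\|_{L^1}$.

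For $\gamma=0$ the backward process is a stationary Markov process on $(\Omega,\rho)$. By the ergodic theorem, $M_{0,T}$ converges in $L^1$, as $T\to\infty$, to the projection of $g$ on the functions fixed by its semigroup. A fixed $h\in L^2$ solves $Ah+\nu h^\perp=0$. Pairing with $h$ gives $h^\perp=0$, and then $Ah=0$. So $h=\Psi(q,\HH)$, with $\nabla_q\Psi=0$ in distributions on $\{(q,E'):U(q)<E'\}$; that is, $h=\mathcal Ph$. As $\mathcal Pg=0$, the projection of $g$ vanishes. This proves Proposition~\ref{prop:tree}.\qed

\end{document}
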